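# A Grid Commodity Flow Formulation for Wastewater Treatment Networks That Is Exact up to a Concentration Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Li proved that their multi-commodity flow (MCF) relaxation of the wastewater treatment network (WWTN) problem is at least as strong as the contaminant flow relaxation. We show that the MCF root bound can still miss the optimum by an arbitrarily large factor, and we construct a stronger linear relaxation with a guarantee. The setting is the complete superstructure with one discharge, constant removal ratios, $n$ units and $k$ contaminants. For a tolerance $0<\varepsilon\le1/2$, every solution of the new relaxation can be turned into a network of no greater cost. This network respects all flow capacities and exceeds each concentration limit by at most $\varepsilon$ times the largest feed concentration. For a set $S$ of waste streams, the relaxation adds $2^{(k/\varepsilon)^{O(k)}}(|S|+n\log 2n)$ variables and constraints, which is nearly linear for fixed $k$ and $\varepsilon$. Under the Exponential Time Hypothesis, a factor $2^{(1/\varepsilon)^{\Omega(k)}}$ in the running time is unavoidable for small $\varepsilon$.

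**Keywords:** Wastewater treatment, Multi-commodity flow, Global optimization, Approximation scheme

## 1. Introduction

The cost of treating industrial wastewater depends largely on how much water passes through the treatment units. A plant can lower this cost by letting some streams bypass treatment and sending others through several units. The wastewater treatment network (WWTN) problem asks for the cheapest routing that meets the quality limits.

Pinch analysis provides design targets, most successfully for one contaminant [1]. Superstructure optimization handles several contaminants but leads to a nonconvex bilinear program [2]. Piecewise relaxation [3] and multiparametric disaggregation [4] approach its global optimum with a number of binary variables that grows with the number of units. The linear programs (LPs) of Bienstock and Muñoz [5] approximate polynomial problems within a feasibility tolerance. Their size is exponential in the treewidth, which grows at least linearly with the number of units in a complete superstructure.

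A second line of work strengthens the formulation itself. Building on formulations for the pooling problem [6, 7], Cheng and Li [8] introduced a multi-commodity flow (MCF) formulation for the WWTN problem. Their main result, [8, Proposition 3], is that its relaxation R-MCF is at least as strong as the contaminant flow relaxation R-C when the variable bounds are consistent. Further comparisons appear in [9], and stronger relaxations of pooling substructures in [10, 11, 12]. For the standard pooling problem, Dey and Gupte [13] bounded the relaxation gap by a factor equal to the number of outputs; see also the survey [14]. That problem has neither treatment nor recycling. We know of no earlier WWTN relaxation that attains a prescribed accuracy with size polynomial in the number of units, even for one contaminant.

This paper gives such a relaxation, R-GCF, for every fixed number of contaminants and every fixed tolerance $\varepsilon$. Let $\mathrm{Obj}_0$ be the optimal cost, and let $\mathrm{Obj}_\varepsilon$ be the optimal cost when scaled concentrations may exceed their limits by $\varepsilon$. For the superstructure of [8] and any valid R-MCF, Theorem 1 states that
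$$\max\{\mathrm{Obj}_{\text{R-MCF}},\ \mathrm{Obj}_\varepsilon\}\le \mathrm{Obj}_{\text{R-GCF}}\le \mathrm{Obj}_0 .$$
The comparison with R-MCF holds because we retain its constraints. The new part is the comparison with $\mathrm{Obj}_\varepsilon$, which needs no lower bound on the removal ratios and no upper bound on the recycle flows. We also show that the gain over the R-MCF root bound is unbounded, and that the tolerance cannot be dropped unless P = NP. Under the Exponential Time Hypothesis, the doubly exponential dependence on the number of contaminants is necessary (Theorem 2).

Several ingredients come from earlier work. Grids in composition space appear in the IDEAS framework [15] and in pooling [16]. Our mixing criterion is a finite form of the theorems of Blackwell [17] and Strassen [18]. The assignment rounding adapts that of Shmoys and Tardos [19], and the use of a bounded number of integer variables follows Jansen [20]. Similar doubly exponential bounds are known for vector scheduling [21]. The main new step is Proposition 3, which moves any network onto a fixed grid without accumulating errors along series or recycles.

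Section 2 states the problem. Section 3 develops the grid representation. Section 4 presents the formulation and proves its strength. Section 5 studies worst-case instances, and Section 6 concludes.

## 2. Problem Statement

### 2.1. Problem Description

We use the superstructure of [8]. Every waste stream and every unit outlet may be split among all unit inlets and a single discharge $o$. Blending is linear, removal ratios are constant, and no water is lost.

We scale the total feed flow to 1, and scale each contaminant so that its feed concentrations lie in $[0,1]$, for example by dividing by the largest one. Table 1 lists the symbols. Finite data are rational, vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector.

| Symbol | Meaning |
|---|---|
| $S$, $T$, $M=T\cup\{o\}$ | waste streams, the $n\ge1$ treatment units, mixers |
| $\beta_s>0$, $a_s\in[0,1]^k$ | flow and composition of stream $s$, with $\sum_s\beta_s=1$ |
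| $\gamma_{t,j}\in[0,1]$ | removal ratio of contaminant $j$ in unit $t$ |
| $R_t$ | diagonal matrix with entries $1-\gamma_{t,j}$ |
| $\theta_m\in[0,1]^k$ | concentration limits at mixer $m$ |
| $\eta_t\in[0,\infty]$, $L_t\in[0,\infty]^k$ | flow capacity and inlet load bounds of unit $t$ |
| $w_t\ge0$ | cost per unit of flow ($w_t=1$ in [8]) |
| $F_{i,m}$ | flow from $i\in S\cup T$ to mixer $m$ |
| $F_m$, $c_m$ | total flow and composition at mixer $m$ |

*Table 1: Symbols for the WWTN problem*

A *network* consists of nonnegative flows, with $F_o=1$, and compositions $c_m\in[0,1]^k$ such that
$$\sum_{m}F_{s,m}=\beta_s,\qquad \sum_mF_{t,m}=F_t\qquad \forall s\in S,\ t\in T \tag{N-1}$$
$$\sum_sF_{s,m}+\sum_tF_{t,m}=F_m\qquad\forall m\in M \tag{N-2}$$
$$\sum_sF_{s,m}a_s+\sum_tF_{t,m}R_tc_t=F_mc_m\qquad\forall m\in M. \tag{N-3}$$
Its cost is $\sum_tw_tF_t$. It is *$\varepsilon$-feasible* if
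$$F_t\le\eta_t,\qquad c_m\le\theta_m+\varepsilon\mathbf 1,\qquad F_t(c_t-\varepsilon\mathbf 1)\le L_t\qquad\forall t\in T,\ m\in M, \tag{N-4}$$
and *feasible* if it is 0-feasible. The tolerance thus applies only to concentrations, including those in the load bounds. We write $\mathrm{Obj}_\varepsilon$ for the infimum of the cost over $\varepsilon$-feasible networks. Infeasible problems have value $+\infty$.

Units that no waste stream reaches exchange no flow with the rest of the network. They can always be made idle, with $F_t=0$ and $c_t=0$.

### 2.2. The Contaminant Flow and MCF Formulations

The contaminant flow formulation in [8] is the model above with $\varepsilon=0$, written in terms of loads $F_tc_t$ and split fractions. Its bound (C-14) corresponds to $L_{t,j}=\sum_s\beta_sa_{s,j}$ if $\gamma_{t,j}<1$, and to $L_{t,j}=\infty$ otherwise. We call these the *standard load bounds*. Every acyclic network satisfies them.

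The MCF formulation writes each stream as a mixture of water and $k$ commodities of fixed composition. Each product $g=xf$ of a split fraction $x\in[0,1]$ and an outlet flow $f\in[0,\bar f]$ of water or a commodity is replaced, in the root relaxation, by
$$\max\{0,\ f-(1-x)\bar f\}\le g\le\min\{f,\ x\bar f\}. \tag{1}$$

We call R-MCF *valid* if the unit flows $(F_t)$ of every feasible network extend to a feasible point of it. In other words, the chosen commodities and bounds exclude no design. For example, this holds at the root for the single-contaminant commodities of [8] when the load bounds are standard and all $\eta_t\le1$.

## 3. Modeling the WWTN Problem with Grid Commodities

### 3.1. A Mixing Criterion

A *conversion* is a pair $(p,q)$ of nonnegative compositions. At rate $y$, it consumes flow $y$ of composition at most $p$ and supplies flow $y$ of composition $q$.

Consider finitely many conversions $(p_i,q_i)$ with rates $y_i\ge0$. Their outputs and the waste streams are the *supplies*. Their inputs, together with a discharge of flow 1 and composition at most $d$, are the *demands*. We say that the conversions *reach* $d$ if the supplies can be split and mixed to meet all demands.

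Let $\Psi$ be the set of concave nondecreasing functions $\psi:\mathbb R^k\to\mathbb R$. The following criterion is classical [17, 18]. For $k=1$ and $\psi(x)=\min\{x,x_0\}$, it gives pinch conditions of the kind used in [1].

**Proposition 1.** *The conversions reach $d$ if and only if*
$$\sum_i y_i\,[\psi(p_i)-\psi(q_i)]\ \ge\ \sum_s\beta_s\psi(a_s)-\psi(d)\qquad\forall\psi\in\Psi. \tag{2}$$

*Proof.* Write the flows and compositions of the supplies as $(\alpha_i,x_i)$, and those of the demands as $(\alpha'_l,x'_l)$. Then (2) reads $\sum_i\alpha_i\psi(x_i)\le\sum_l\alpha'_l\psi(x'_l)$. Necessity follows from Jensen's inequality and monotonicity at each demand.

Conversely, suppose no $f\ge0$ satisfies $\sum_lf_{i,l}=\alpha_i$, $\sum_if_{i,l}=\alpha'_l$ and $\sum_if_{i,l}(x_i-x'_l)\le0$. Farkas' lemma gives scalars $u_i,v_l$ and vectors $g_l\ge0$ with
$$u_i\le v_l+g_l^{\mathsf T}(x_i-x'_l)\quad\forall i,l,\qquad \sum_i\alpha_iu_i>\sum_l\alpha'_lv_l .$$
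The function $\psi(x)=\min_l\{v_l+g_l^{\mathsf T}(x-x'_l)\}$ lies in $\Psi$. Since $\psi(x_i)\ge u_i$ and $\psi(x'_l)\le v_l$, it violates (2). ∎

### 3.2. Realizing Conversions by Treatment Units

A unit can achieve a large change in composition by recycling its own output. For $0\le q\le p$ and $\mu\ge1$, we say that unit $t$ *performs $(p,q)$ with factor $\mu$* if
$$R_t\Big(q+\frac{p-q}{\mu}\Big)\le q. \tag{3}$$
Equivalently, $(1-\gamma_{t,j})(p_j-q_j)\le\mu\gamma_{t,j}q_j$ for all $j$.

**Proposition 2.** *Suppose each unit $t$ in $T'\subseteq T$ performs $(p_t,q_t)$ with factor $\mu_t$, and these conversions reach $d$ at rates $y_t>0$. Then there is a network with $c_o\le d$ in which $F_t=\mu_ty_t$ and $c_t\le p_t$ for $t\in T'$, and all other units are idle. It can be found by linear programming.*

*Proof.* Take flows that meet the demands, and add a flow $(\mu_t-1)y_t$ from each $t\in T'$ to itself. These flows satisfy (N-1) and (N-2).

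After division by $F_m$, the equations (N-3) for $m\in T'\cup\{o\}$ take the form $c=H(c)$. The map $H$ is affine and nondecreasing, and it maps the unit cube into itself. Put $\hat c_t=q_t+(p_t-q_t)/\mu_t\le p_t$ and $\hat c_o=d$. Since $R_t\hat c_t\le q_t$ for all $t\in T'$,
$$F_tH(\hat c)_t\le y_tp_t+(\mu_t-1)y_tq_t=F_t\hat c_t,\qquad H(\hat c)_o\le d .$$
The iterates of $H$ from 0 therefore increase to a fixed point $c\le\hat c$ in the unit cube. The flows, and then such a fixed point, are solutions of systems of linear inequalities. ∎

### 3.3. Commodity Selection

Fix $0<\varepsilon\le1/2$ and define
$$\delta=\frac1{\lceil6/\varepsilon\rceil},\qquad h=\frac{\delta^2}{3k},\qquad V=\{0,h,2h,\dots,2\}^k .$$
The points of $V$ are our commodities. Let $E$ be the set of conversions $e=(p_e,q_e)\in V\times V$ with $q_e\le p_e$, and put
$$N=|E|,\qquad \xi=\frac h{2N},\qquad \tau=\xi^N,\qquad \bar Y=\frac k\delta .$$
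All of these depend only on $k$ and $\varepsilon$.

Rounding each composition upward is not enough, because water may pass through arbitrarily many units and collect an error at each one. We instead replace small changes in composition by larger changes applied to less water. An affine change of coordinates then gives every unit a margin in every contaminant, including those it does not remove. This margin absorbs the rounding error.

**Proposition 3.** *For every network there is a set $T'\subseteq T$, with a conversion $e_t=(p_t,q_t)\in E$ and a factor $\mu_t\ge1$ for each $t\in T'$, such that the following hold with $y_t=F_t/\mu_t$:*

*(a) unit $t$ performs $e_t$ with factor $\mu_t$, and $p_t\le c_t+3\delta\mathbf 1$;*

*(b) the conversions $e_t$ at rates $y_t$ reach $c_o+3\delta\mathbf 1$;*

*(c) $\sum_ty_t\le\bar Y$, and each total rate $Y_e=\sum_{t:e_t=e}y_t$ is either 0 or at least $\tau$.*

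*Proof.* Let $\Delta_t=(I-R_t)c_t$. Apply Jensen's inequality to (N-3) and sum over the mixers. For every concave $\phi:\mathbb R^k\to\mathbb R$, monotone or not, this gives
$$\sum_tF_t\,[\phi(c_t)-\phi(c_t-\Delta_t)]\ge\sum_s\beta_s\phi(a_s)-\phi(c_o). \tag{4}$$
Units with $F_t\Delta_t=0$ contribute nothing, and we discard them.

*Step 1: Stretching.* Put $\mu_t=\max\{1,\delta/\|\Delta_t\|_\infty\}$ and $D_t=\mu_t\Delta_t$. Then
$$\mathbf 1^{\mathsf T}D_t\ge\delta,\qquad 0\le D_t-\Delta_t\le\delta\mathbf 1 .$$
Concavity gives $\phi(c_t)-\phi(c_t-D_t)\ge\mu_t[\phi(c_t)-\phi(c_t-\Delta_t)]$, so (4) implies
$$\sum_ty_t\,[\phi(c_t)-\phi(c_t-D_t)]\ge\sum_s\beta_s\phi(a_s)-\phi(c_o). \tag{5}$$
Summing (N-3) gives $\sum_ty_tD_t=\sum_s\beta_sa_s-c_o\le\mathbf 1$. Hence $\sum_ty_t\le k/\delta=\bar Y$.

*Step 2: Changing coordinates.* Define the affine map
$$\Phi(x)=x+\delta\Big(2-\frac{\mathbf 1^{\mathsf T}x}{k}\Big)\mathbf 1 .$$
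On $[0,1]^k$ we have $x+\delta\mathbf 1\le\Phi(x)\le x+2\delta\mathbf 1$. Moreover,
$$\Phi(c_t-D_t)=\Phi(c_t)-D_t+\frac\delta k(\mathbf 1^{\mathsf T}D_t)\mathbf 1\ \ge\ \Phi(c_t)-D_t+3h\mathbf 1. \tag{6}$$

*Step 3: Rounding.* Obtain $p_t$ by rounding $\Phi(c_t)+h\mathbf 1$ up to multiples of $h$, and obtain $d_t$ by rounding $D_t$ down. Put $q_t=p_t-d_t$. Then $c_t+\delta\mathbf 1\le p_t\le c_t+3\delta\mathbf 1$, and (6) gives
$$p_t-h\mathbf 1\ge\Phi(c_t),\qquad q_t\le\Phi(c_t)-D_t+3h\mathbf 1\le\Phi(c_t-D_t). \tag{7}$$

To check (3), let $\hat c_t=q_t+d_t/\mu_t$. We have
$$\hat c_t=p_t-(1-1/\mu_t)d_t\ge p_t-(D_t-\Delta_t)\ge c_t .$$
Therefore $(I-R_t)\hat c_t\ge\Delta_t\ge d_t/\mu_t$, which gives $0\le R_t\hat c_t\le q_t$. Since also $q_t\le p_t\le2\cdot\mathbf 1$, we have $(p_t,q_t)\in E$, and (a) holds.

For $\psi\in\Psi$, apply (5) to the concave function $\phi=\psi\circ\Phi$. By (7), $\Phi(a_s)\ge a_s$ and $\Phi(c_o)\le c_o+2\delta\mathbf 1$,
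$$\sum_ty_t[\psi(p_t-h\mathbf 1)-\psi(q_t)]\ge\sum_s\beta_s\psi(a_s)-\psi(c_o+2\delta\mathbf 1).$$
Group equal conversions. By Proposition 1, the conversions $(p_e-h\mathbf 1,q_e)$ with $Y_e>0$, at rates $Y_e$, reach $c_o+2\delta\mathbf 1$.

*Step 4: Removing small rates.* One of the $N+1$ intervals $[\xi^{i+1},\xi^i)$, $0\le i\le N$, contains no $Y_e$. Fix this $i$ and delete all conversions with $Y_e<\xi^{i+1}$. Their total rate is $\sigma\le N\xi^{i+1}=h\xi^i/2$.

Take the mixing flows from Step 3 and delete those incident to the deleted conversions. The remaining demands now have a total shortfall of at most $\sigma$, and the remaining supplies have an equal surplus. Use the surplus to fill the shortfall in any way.

Every supply has composition in $[0,2]^k$. Every remaining demand, including the discharge, has flow at least $\xi^i$. Its concentrations therefore rise by at most $2\sigma/\xi^i\le h$. Thus the remaining conversions $(p_e,q_e)$ reach $c_o+3\delta\mathbf 1$, and each has rate at least $\xi^i\ge\tau$. Taking $T'$ to be the units assigned to them proves (b) and (c). ∎

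## 4. A Grid Commodity Flow Formulation for WWTN

We now discretize the rates. Let $u_\ell=\bar Y(1-\delta)^\ell$ for $0\le\ell\le\ell^*$, where $\ell^*$ is the first index with $u_{\ell^*}\le\delta\tau/n$. Level $\ell$ is *large* if $u_\ell>\delta\tau$. Put $\bar K=\lfloor\bar Y/(\delta\tau)\rfloor$.

Let $\mu_{t,e}$ be the least factor with which unit $t$ performs $e$, if one exists, and let $\hat F_{t,e,\ell}=\mu_{t,e}u_\ell$. The set $A$ of *admissible* triples $(t,e,\ell)$ consists of those for which $\mu_{t,e}$ exists and
$$\hat F_{t,e,\ell}\le\eta_t,\qquad p_e-3\delta\mathbf 1\le\theta_t,\qquad \hat F_{t,e,\ell}\,(p_e-3\delta\mathbf 1)\le L_t. \tag{8}$$

For each admissible triple, a continuous variable $z_{t,e,\ell}$ assigns unit $t$ to conversion $e$ at rate $u_\ell$. The variable $f_{i,l}$ is the flow from $i\in S\cup V$ to $l\in V\cup\{o\}$. We write $a_v=b_v=v$ for $v\in V$, and $b_o=\theta_o+3\delta\mathbf 1$.

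**The GCF Formulation**
$$\min\ \sum_tw_tF_t \tag{GCF-1}$$
$$\text{s.t.}\quad \sum_lf_{s,l}=\beta_s\qquad\forall s\in S \tag{GCF-2}$$
$$\sum_lf_{v,l}=\sum_{e:q_e=v}Y_e,\qquad \sum_if_{i,v}=\sum_{e:p_e=v}Y_e\qquad\forall v\in V \tag{GCF-3}$$
$$\sum_if_{i,l}(a_i-b_l)\le0\qquad\forall l\in V\cup\{o\} \tag{GCF-4}$$
$$\sum_{t,\ell}u_\ell z_{t,e,\ell}\ge(1-2\delta)Y_e\qquad\forall e\in E \tag{GCF-5}$$
$$\sum_{e,\ell}z_{t,e,\ell}\le1\qquad\forall t\in T \tag{GCF-6}$$
$$F_t\ge\sum_{e,\ell}\hat F_{t,e,\ell}\,z_{t,e,\ell}\qquad\forall t\in T \tag{GCF-7}$$
$$\tau\chi_e\le Y_e\le\bar Y\chi_e,\qquad\chi_e\in\{0,1\}\qquad\forall e\in E \tag{GCF-8}$$
$$\sum_tz_{t,e,\ell}=K_{e,\ell}\in\{0,\dots,\bar K\}\qquad\forall e\in E,\ \ell\text{ large} \tag{GCF-9}$$
$$f\ge0,\qquad z\ge0. \tag{GCF-10}$$

**Commodity Balances.** Supplies of equal composition can be merged, and so can demands. Hence (GCF-2)–(GCF-4) have a solution $f\ge0$ exactly when the conversions $e$ at rates $Y_e$ reach $b_o$.

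**Treatment Units.** Constraints (GCF-5)–(GCF-7) require the units to provide nearly these rates. They charge each unit for its whole flow, including its recycle.

**Integer Variables.** The variables $\chi$ and $K$ record which conversions are used and how many units work at each large level. They do not identify the units, so neither their number nor their range depends on $n$.

The next two propositions pass from networks to solutions of GCF and back.

**Proposition 4.** *The unit flows of every feasible network extend to a feasible point of GCF.*

*Proof.* Apply Proposition 3. Parts (b) and (c), together with $c_o\le\theta_o$, provide $f$, $Y$ and $\chi$.

For each $t\in T'$ with $y_t\ge u_{\ell^*}$, choose the first level with $u_\ell\le y_t$, so that $u_\ell\ge(1-\delta)y_t$. Set $z_{t,e_t,\ell}=1$, and set all other entries of $z$ to zero. Part (a) gives $\hat F_{t,e_t,\ell}\le\mu_ty_t=F_t$ and $p_t-3\delta\mathbf 1\le c_t$. The chosen triples therefore satisfy (8), and (GCF-6) and (GCF-7) hold.

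The unassigned units of $T'$ have total rate at most $nu_{\ell^*}\le\delta\tau$. If $Y_e>0$, then $Y_e\ge\tau$, so the left side of (GCF-5) is at least $(1-\delta)(Y_e-\delta\tau)\ge(1-2\delta)Y_e$. Finally, $\sum_ty_t\le\bar Y$ implies that at most $\bar K$ units receive a large level. This gives (GCF-9). ∎

**Proposition 5.** *From any feasible point of GCF, an $\varepsilon$-feasible network of no greater cost can be found by linear programming.*

*Proof.* Let $A_t$ be the set of admissible triples with unit $t$. Let $A_{e,\ell}$ be the set of those with conversion $e$ and level index at most $\ell$. Each of the families $\{A_t\}$ and $\{A_{e,\ell}\}$ is laminar, meaning that any two members are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular [22, Chapter 41].

Write $z(X)$ for the sum of $z$ over $X$. It follows that the polytope
$$\big\{z'\in[0,1]^A:\ \lfloor z(X)\rfloor\le z'(X)\le\lceil z(X)\rceil\ \text{ for all $X$ in either family}\big\}$$
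is integral. It contains $z$, so it has a 0–1 vertex $z'$ with
$$\sum_{A} w_t\hat F_{t,e,\ell}\,z'_{t,e,\ell}\le\sum_{A} w_t\hat F_{t,e,\ell}\,z_{t,e,\ell}\le\sum_tw_tF_t .$$
By (GCF-6), $z'$ selects at most one triple for each unit.

Set $u_{\ell^*+1}=0$. Summation by parts gives
$$\sum_{t,\ell}u_\ell z_{t,e,\ell}=\sum_\ell(u_\ell-u_{\ell+1})\,z(A_{e,\ell}),$$
and the same identity holds for $z'$. For large $\ell$, the number $z(A_{e,\ell})$ is an integer by (GCF-9), so it is preserved. For the other levels it decreases by at most 1, and their coefficients sum to at most $\delta\tau$. By (GCF-5) and (GCF-8),
$$Y'_e:=\sum_{t,\ell}u_\ell z'_{t,e,\ell}\ge(1-3\delta)Y_e\qquad\forall e\in E. \tag{9}$$

Let $\psi\in\Psi$, and put $\bar\psi=\sum_s\beta_s\psi(a_s)\le\psi(\mathbf 1)$. Since $\psi(p_e)\ge\psi(q_e)$, inequality (9) and Proposition 1 give
$$\begin{aligned}\sum_eY'_e[\psi(p_e)-\psi(q_e)]&\ge(1-3\delta)[\bar\psi-\psi(b_o)]\\&\ge\bar\psi-[(1-3\delta)\psi(b_o)+3\delta\psi(\mathbf 1)]\\&\ge\bar\psi-\psi(\theta_o+6\delta\mathbf 1).\end{aligned}$$
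Thus the selected conversions, at their rates $u_\ell$, reach $\theta_o+6\delta\mathbf 1$.

Proposition 2 gives a network with $c_o\le\theta_o+6\delta\mathbf 1$. In it, each selected unit has flow $\hat F_{t,e,\ell}$ and inlet composition at most $p_e$, and the other units are idle. By (8) and $6\delta\le\varepsilon$, this network is $\varepsilon$-feasible. ∎

We eliminate the integer variables by the disjunctive construction of Balas [23]. For each assignment $\iota$ of values to $(\chi,K)$, the constraints of GCF form a linear system $Gx\ge g^\iota$ in $x=(f,Y,z,F)$. Introduce a copy $x^\iota$ of these variables and a weight $\sigma_\iota$ for each assignment. Let $F_t^T$ denote the unit flows in R-MCF, as in [8].

**The R-GCF Formulation**
$$\min\ \sum_tw_tF^T_t\qquad\text{s.t. all constraints of R-MCF,}$$
$$Gx^\iota\ge\sigma_\iota g^\iota,\qquad\sigma_\iota\ge0\qquad\forall\iota \tag{R-GCF-1}$$
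$$\sum_\iota\sigma_\iota=1,\qquad F^T_t=\sum_\iota F^\iota_t\qquad\forall t\in T. \tag{R-GCF-2}$$

**Theorem 1.** *Consider any instance of Section 2.1, any rational $0<\varepsilon\le1/2$, and any valid R-MCF.*

*(a) The linear program R-GCF satisfies*
$$\max\{\mathrm{Obj}_{\text{R-MCF}},\ \mathrm{Obj}_\varepsilon\}\le\mathrm{Obj}_{\text{R-GCF}}\le\mathrm{Obj}_0 .$$

*(b) Every feasible point of R-GCF yields an $\varepsilon$-feasible network of no greater cost.*

*(c) R-GCF has at most $2^{(k/\varepsilon)^{O(k)}}(|S|+n\log2n)$ variables and constraints beyond those of R-MCF. Constructing it, solving it and recovering the network take time $2^{(k/\varepsilon)^{O(k)}}$ times a polynomial in the input length.*

*Proof.* R-GCF has the objective and all constraints of R-MCF, so $\mathrm{Obj}_{\text{R-MCF}}\le\mathrm{Obj}_{\text{R-GCF}}$.

For a feasible network, Proposition 4 gives a point of GCF with the same unit flows. Give its assignment weight 1 and set all other weights and copies to zero. The constraints of R-MCF can be met by validity. Hence $\mathrm{Obj}_{\text{R-GCF}}\le\mathrm{Obj}_0$.

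Now take any feasible point of R-GCF. Constraints (GCF-7) and (GCF-10) are homogeneous, so every copy has nonnegative cost, even if its weight is zero. Consequently, for some $\iota$ with $\sigma_\iota>0$, the point $x^\iota/\sigma_\iota$ is feasible for GCF and has no greater cost. Proposition 5 proves (b) and the remaining inequality in (a).

For (c), we have $N\le(6k/\delta^2+1)^{2k}$ and $\ln(1/\tau)=N\ln(2N/h)$. The number of large levels is at most $1+\delta^{-1}\ln(\bar Y/(\delta\tau))$. These quantities and $\ln(\bar K+1)$ are all bounded by $(k/\varepsilon)^{O(k)}$. There are therefore at most $2^{(k/\varepsilon)^{O(k)}}$ assignments $\iota$.

There are $O(\delta^{-1}\log2n)$ further levels. Each copy thus has at most $(k/\varepsilon)^{O(k)}(|S|+n\log2n)$ variables and constraints. All coefficients have bit length polynomial in $(k/\varepsilon)^k$ and the input length. The time bound follows because LPs can be solved in polynomial time. ∎

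The bound $\mathrm{Obj}_\varepsilon\le\mathrm{Obj}_{\text{R-GCF}}$ does not use the constraints of R-MCF. They may be omitted, or replaced by those of any other valid linear relaxation. This bound also shows that R-GCF is at least as strong as every relaxation, of any size, of the problem with tolerance $\varepsilon$. If all capacities are finite, compactness gives $\mathrm{Obj}_\varepsilon\to\mathrm{Obj}_0$ as $\varepsilon\to0$, so the R-GCF bounds converge to the optimum.

The same arguments cover fixed charges and economies of scale.

**Corollary 1.** *Suppose unit $t$ has a nondecreasing cost $C_t(F_t)$ with $C_t(0)=0$. With the objective $\sum_AC_t(\hat F_{t,e,\ell})z_{t,e,\ell}$, the value of GCF lies between the corresponding values $\mathrm{Obj}_\varepsilon$ and $\mathrm{Obj}_0$.*

*Proof.* In Proposition 4, each unit receives at most one triple, whose flow is at most $F_t$. In Proposition 5, choose the vertex $z'$ using the new linear objective. ∎

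A unit in [8] may stand for several physical units. If these can be piped separately, an LP of size polynomial in $1/\varepsilon$ suffices for fixed $k$.

**Corollary 2.** *Allow a unit to be divided into separately piped trains that have its removal ratios, inlet limits and cost per unit of flow, and that share its capacity and load bounds. Every feasible point of the continuous relaxation of GCF yields an $\varepsilon$-feasible design of this kind at no greater cost. The number of trains exceeds the number of units used by at most $N$.*

*Proof.* Fix $Y$ and take a cheapest vertex $z$ of the polytope defined by (GCF-5), (GCF-6) and $z\ge0$. Its number of positive entries is at most the number of tight rows in (GCF-5) and (GCF-6). This is at most $N$ plus the number of units used.

Build one train for each positive entry, with rate $u_\ell z_{t,e,\ell}$ and factor $\mu_{t,e}$. The total rates satisfy (9), so the rest of the proof of Proposition 5 applies. The shared bounds follow from (8) and (GCF-6). ∎

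## 5. Worst-Case Study

This section compares R-GCF with R-MCF and then shows how far Theorem 1 can be improved. All instances have $w_t=1$ and standard load bounds. Unspecified concentration limits equal 1, and unspecified removal ratios equal 0.

It is useful to follow a particle of water through a network in which unreached units are idle. The particle starts in stream $s$ with probability $\beta_s$ and composition $a_s$. It leaves each splitter according to the split fractions, independently of its past. Each visit to unit $t$ multiplies its composition by $R_t$.

By flow balance, the discharge is accessible from every reached unit. The particle is therefore discharged almost surely, and the split fractions determine the flows and loads uniquely. It follows that $F_t$ is the expected number of visits to $t$, that $c_t$ is the mean composition on arrival over those visits, and that $c_o$ is the expected final composition.

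### 5.1. Comparison with the MCF Relaxation

**Proposition 6.** *For every integer $r\ge2$ there is a feasible instance with one contaminant, two streams and $r+1$ units with the following property. For every commodity allowed by [8, Proposition 1], with the root bounds of [8], and every $\varepsilon\le1/20$,*
$$\mathrm{Obj}_{\text{R-MCF}}\le\frac34,\qquad\mathrm{Obj}_{\text{R-GCF}}\ge\frac{3r}{80}.$$

*Proof.* The streams have flows $1/11$ and $10/11$ and concentrations $1$ and $9/20$, so the total load is $1/2$. There is one strong unit, with removal ratio 1 and capacity $1/4$. There are $r$ weak units, with removal ratio $1/r$ and capacity 1. The discharge limit is $1/4$. Placing the weak units in series is feasible, since $(1-1/r)^r<1/2$.

An $\varepsilon$-feasible network removes a load of at least $1/5$. At most a quarter of the particles visit the strong unit, so it removes at most $\frac14\cdot\frac9{20}+\frac1{11}\cdot\frac{11}{20}=\frac{13}{80}$. The weak units must remove at least $3/80$, which requires a total flow of at least $3r/80$. Theorem 1 gives the second inequality.

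An allowed commodity has concentration $\lambda\ge1$. In R-MCF, send half of each stream to the discharge and half to one weak unit. The outlet commodity flow of that unit is $(1-1/r)/(4\lambda)$, which is half its root bound. Its outlet water flow is at most $1/2$, and the root bound for water is 1.

Set this unit's split fractions to $1/2$ for the strong unit and $1/2$ for the discharge. Then (1) permits each of the two flows to be divided arbitrarily. Send all of the commodity to the strong unit, with enough water to make a flow of $1/4$. Discharge the remaining water and the output of the strong unit. The discharged load is $1/4$ and the cost is $3/4$. ∎

### 5.2. Limits on Efficiently Constructed Formulations

We give two reductions, one for small tolerances and one for many contaminants. The first starts from 3-Partition. Its input consists of $3J$ integers $B_t\in(B/4,B/2)$ with sum $JB$, and it asks for a partition into $J$ groups of sum $B$. This problem is strongly NP-complete [24].

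**Proposition 7.** *An instance of 3-Partition with $J\ge2$ can be mapped in polynomial time to a WWTN instance with one stream, one contaminant and no inlet limits. The WWTN instance is feasible if a partition exists. Otherwise it has no $\varepsilon$-feasible network for $\varepsilon\le1/(48J^3B)$.*

*Proof.* Let $\rho=1-1/J$. The stream has concentration 1. Unit $t$ has capacity $B_t/B$ and removal ratio $1/J$, and the discharge limit is $\rho^J\ge1/4$. A partition gives a feasible network with $J$ stages in series, each consisting of parallel units.

Conversely, take an $\varepsilon$-feasible network, and let $X$ be the total number of unit visits of a particle. Then $\mathbb EX\le J$ and $\mathbb E\rho^X\le\rho^J+\varepsilon$. Put $\lambda=-\ln\rho\in[1/J,1]$ and $g(x)=e^{-x}-1+x$. Since
$$\rho^X=\rho^J\,[\,1-\lambda(X-J)+g(\lambda(X-J))\,],$$
we obtain $\mathbb E\,g(\lambda(X-J))\le4\varepsilon$. Convexity, $g(0)=0$ and $g(\pm\lambda)\ge\lambda^2/3$ give $g(\lambda i)\ge|i|\lambda^2/3$ for every integer $i$. Hence
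$$\mathbb E|X-J|\le\zeta:=12J^2\varepsilon .$$

Let $\pi_{t,i}$ be the probability that the $i$-th visit is to $t$. Let $r_t(j)$ be the probability of exactly $j$ further visits after leaving $t$, taken as 0 if $j<0$ or $t$ is idle. Choose $i(t)\in\{1,\dots,J\}$ to maximize $r_t(J-i)$. For every other $i\ge1$ we have $r_t(J-i)\le1/2$. The Markov property gives
$$\frac12\sum_t\sum_{i\ne i(t)}\pi_{t,i}\le\sum_{t,i}\pi_{t,i}\,(1-r_t(J-i))=\mathbb E[X;\,X\ne J]\le(J+1)\zeta ,$$
where the last step uses $X\le(J+1)|X-J|$ for $X\neq J$.

For $i\le J$ we have $\sum_t\pi_{t,i}=\Pr(X\ge i)\ge1-\zeta$. Since $\pi_{t,i}\le B_t/B$,
$$\sum_{t:i(t)=i}\frac{B_t}B\ge1-(2J+3)\zeta>1-\frac1B .$$
Each of the $J$ groups thus has an integer sum of at least $B$, and so each has sum exactly $B$. ∎

The second reduction uses mixing to force a truth assignment, in the spirit of the satisfiability reductions for pooling in [25].

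**Proposition 8.** *There are constants $b,\varepsilon_0>0$ with the following property. Given a 3-CNF formula with $\nu\ge2$ clauses and a rational $0<\varepsilon\le\varepsilon_0$, one can construct in polynomial time an instance with*
$$k\le\max\Big\{1,\ \frac{b\log\nu}{\log(1/\varepsilon)}\Big\}$$
*contaminants. The instance is feasible if the formula is satisfiable, and has no $\varepsilon$-feasible network otherwise.*

*Proof.* By strong NP-completeness, Proposition 7 settles the case $1/\varepsilon\ge\nu^{b_1}$ for some constant $b_1$. Assume that $1/\varepsilon<\nu^{b_1}$.

*Step 1: The formula.* We use the following form of the PCP theorem [26]. There are a constant $g_0>0$ and a polynomial reduction from 3-SAT to formulas with three distinct variables per clause and five occurrences per variable. It preserves satisfiability. For an unsatisfiable input, every assignment violates at least a fraction $g_0$ of the output clauses.

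In the output, replace a variable $x$ in position $i$ of a clause by a copy $x^i$, which we place in *class* $i$. Add clauses expressing $x^1\Rightarrow x^2$, $x^2\Rightarrow x^3$ and $x^3\Rightarrow x^1$. The new formula has $J=\nu^{O(1)}$ clauses and at most $J$ variables. Each variable occurs at most seven times, and each clause has at most one literal from each class.

If an assignment violates $v$ clauses of the new formula, its values $x^1$ violate at most $5v$ clauses of the preceding one. The number of clauses has at most tripled. In the unsatisfiable case, every assignment therefore violates at least a fraction $g_0/15$ of the new clauses.

*Step 2: The labels.* Let $Q=\lfloor\varepsilon^{-1/3}\rfloor$, which is at least 16 for small $\varepsilon_0$. Let $r$ be least with $Q^{r/4}\ge J+1$. Consider words of length $r$ over $\{1/Q,2/Q,\dots,1\}$.

At most $2^rQ^{r/2}\le Q^{3r/4}$ words lie within Hamming distance $r/2$ of a given word. Greedy selection therefore finds $J+1$ words at pairwise distance at least $r/2$. It takes polynomial time because $Q^r\le Q(J+1)^4$. Give each variable its own word and keep one spare word.

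*Step 3: The instance.* Each clause is a stream of flow $1/J$. All streams contain a *target* contaminant and three *markers*, one per class, at concentration 1. For each class there are $2r+2$ further contaminants, which no unit removes:

- Each letter $y$ in the word of the clause's variable in that class is encoded by the concentrations $(y^2,(1-y)^2)$.
- The sign of the literal is encoded by $(1,0)$ or $(0,1)$.

A clause with no literal in the class uses the spare word and either sign. Thus $k=6r+10$. This is $O(\log\nu/\log(1/\varepsilon))$, because that ratio exceeds $1/b_1$.

For each variable $x$ of class $i$ there are three units, each of capacity $7/J$:

- Unit $P_x$ removes marker $i$ completely. Its inlet limits on the class-$i$ word contaminants equal the encoding of the word of $x$.
- For $\ell\in\{x,\bar x\}$, unit $U_\ell$ removes the target completely. It has the same word limits, class-$i$ sign limits equal to the encoding of the sign of $\ell$, and limit 0 on marker $i$.

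The discharge limit on the target is 0.

Given a satisfying assignment, choose a true literal $\ell$ in each clause, with variable $x$, and route the stream through $P_x$ and then $U_\ell$. This network is feasible.

*Step 4: Recovering an assignment.* Take an $\varepsilon$-feasible network and put $\zeta=2Q^2\varepsilon$, so that $\varepsilon\le\zeta\le2\varepsilon^{1/3}$. Call a visit to $P_x$ *faulty* if the particle's clause does not contain the variable $x$. Call a visit to $U_\ell$ faulty if the clause does not contain $\ell$, or if the particle still carries the marker of that class.

For a letter $y$ of the particle and the corresponding letter $y'$ of a unit,
$$(y-y')^2=(1-y')(y^2-y'^2)+y'\big((1-y)^2-(1-y')^2\big).$$
By the inlet limits, the mean of $(y-y')^2$ over visits is at most $\varepsilon$. For a wrong word, the average of $(y-y')^2$ over the $r$ positions is at least $1/(2Q^2)$. At most a fraction $\zeta$ of the visits therefore have a wrong word. Wrong signs and remaining markers each account for a fraction of at most $\varepsilon$.

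The expected number of faulty visits to any one unit is thus at most $21\zeta/J$. There are at most $3J$ units, so a particle makes a faulty visit with probability at most $63\zeta$. It is discharged with the target with probability at most $\zeta$. Every other particle visits $P_x$ and later $U_\ell$, for some literal $\ell$ of its clause with variable $x$. Here we use that a clause has at most one variable in each class.

Let $\pi_\ell$ be the probability that a particle leaving $P_x$ later visits $U_\ell$, taken as 0 if $P_x$ is idle. Of the two literals of $x$, declare one with the larger $\pi_\ell$ to be true. For a false literal $\ell$, let $\omega_\ell$ be the probability that a particle comes from a clause containing $\ell$ and visits $P_x$.

By the Markov property at the first such visit, the probability that it does so and later visits $U_\ell$ is
$$\omega_\ell\pi_\ell\le\omega_\ell\pi_{\bar\ell}\le21\zeta/J .$$
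The last inequality holds because any visit of such a particle to $U_{\bar\ell}$ is faulty. Summing over the false literals, the fraction of violated clauses is at most $63\zeta+\zeta+21\zeta=85\zeta$. For small $\varepsilon_0$ this is below $g_0/15$, so the formula is satisfiable. ∎

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$ [27].

**Theorem 2.** *Assume ETH. There are constants $\kappa,\varepsilon_0>0$ such that no algorithm distinguishes feasible instances from instances without an $\varepsilon$-feasible network in time $2^{(1/\varepsilon)^{\kappa k}}$ times a polynomial in the input length. This holds*

*(a) for each fixed $k\ge1$, with $\varepsilon$ part of the input, and*

*(b) for each fixed rational $0<\varepsilon\le\varepsilon_0$, with $k$ part of the input.*

*In both cases, no algorithm with this running time constructs, for every instance, an LP whose value lies between $\mathrm{Obj}_\varepsilon$ and $\mathrm{Obj}_0$.*

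*Proof.* Apply Proposition 8 and let $\kappa=1/(4b)$. For (a), take $\varepsilon=1/\lceil\nu^{b/k}\rceil$, which is at most $\varepsilon_0$ for large $\nu$. The instance has at most $k$ contaminants, and we add unused ones if needed. For (b), use $k\le1+b\log\nu/\log(1/\varepsilon)$.

In both cases $(1/\varepsilon)^{\kappa k}=O(\nu^{1/4})$. A formula on $v$ variables has $O(v^3)$ distinct clauses, so the algorithm would solve 3-SAT in time $2^{O(v^{3/4})}$. An LP as described would give the same contradiction, since testing its feasibility distinguishes the two cases. ∎

For small $\varepsilon\le1/k$, the time bounds in Theorems 1 and 2 agree up to the constant multiplying $k$ in the exponent.

The reductions also show that a polynomial-time guarantee for every fixed $k$ needs a tolerance at both the discharge and the inlets, unless P = NP. Proposition 7 has no inlet limits, so the discharge tolerance is needed even for $k=1$. For the inlets, use $r=1$ and $Q=J+1$ in Step 3 of Proposition 8, which gives $k=16$. Exact inlet limits then exclude all faulty visits, and the reduction works for any discharge tolerance below $g_0/15$.

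## 6. Concluding Remarks

We have strengthened the comparison theorem of Cheng and Li to a guarantee against the WWTN problem itself. For a fixed number of contaminants and a fixed tolerance, a nearly linear number of additional variables and constraints gives a lower bound that an $\varepsilon$-feasible network attains or improves on. Under ETH, the form of the dependence on these two parameters is best possible for small $\varepsilon\le1/k$.

The result is theoretical. Our constants are far too large for direct computation, and we make no claim about solver performance. The tolerance is additive in the scaled concentrations, and the proofs use the freedom to connect any two units. It remains open whether similar guarantees hold for restricted superstructures, or for networks that also contain water-using units.
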